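# A Subquadratic Algorithm and a Matching Conditional Lower Bound for the Stochastic Uncapacitated Lot-Sizing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the time needed to solve the stochastic uncapacitated lot-sizing problem on a scenario tree with $N$ nodes in which every scenario has $T$ periods. The best previous bound is $O(N^2)$. We give an exact algorithm that uses $O(N\min\{T,\sqrt N\}\log^2N)$ arithmetic operations and also handles backlogging and inventory bounds. This is nearly linear when every non-leaf node branches, and it is never more than $O(N^{3/2}\log^2N)$. We then show that, under the Strong Exponential Time Hypothesis, the exponent is optimal for every polynomial growth rate of $T$, even when unit production costs are zero. Finally, we prove that separation of the $(\mathcal Q,S_{\mathcal Q})$ inequalities is NP-hard on three-stage trees with unrestricted branching.

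**Key words.** Stochastic Lot-Sizing – Scenario Trees – Dynamic Programming – Fine-Grained Complexity – Separation

---

## 1. Introduction

In the deterministic uncapacitated lot-sizing problem, known demands over $T$ periods must be met at minimum set-up, production and holding cost. Wagner and Whitin [17] solved the problem in $O(T^2)$ time. More than thirty years later, Aggarwal and Park [2], Federgruen and Tzur [6], and Wagelmans, van Hoesel and Kolen [16] reduced this to $O(T\log T)$, and to $O(T)$ for non-speculative costs. The convex hull of solutions is described by the $(\ell,S)$ inequalities of Barany, Van Roy and Wolsey [4], which are easy to separate.

When demands and costs are uncertain, the sequence of periods is replaced by a scenario tree with $N$ nodes. Ahmed, King and Parija [3] observed that an optimal plan may then produce while stock is on hand, so the property behind the deterministic algorithms is lost. Guan, Ahmed and Nemhauser [9] began the polyhedral study of this model. They introduced the $(\mathcal Q,S_{\mathcal Q})$ inequalities, used them in a branch-and-cut algorithm, and conjectured that their separation is NP-hard. Di Summa and Wolsey [5] later derived these inequalities from mixing sets.

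Guan and Miller [11] showed that the stochastic problem is polynomially solvable. Their dynamic program rests on the *production path property*: each production run raises cumulative production to the cumulative demand of some descendant. This approach was extended to backlogging [8], inventory bounds [10] and random lead times [12,14], and it led to $O(N^2)$ algorithms. The quadratic bound is natural, since there are $N$ nodes and $N$ candidate production levels. To our knowledge it has not been improved. This leaves open whether the stochastic problem, like the deterministic one, can be solved in nearly linear time.

In this paper, we show that the answer is governed by the quantity

$$N\min\{T,\sqrt N\}.$$

When all scenarios have $T$ periods, we solve the problem within a factor $O(\log^2N)$ of this quantity (Theorem 2). If every non-leaf node has at least two children, as in the experiments of [9], the running time is $O(N\log^3N)$. Conversely, under the Strong Exponential Time Hypothesis (SETH), no algorithm improves on this quantity by a polynomial factor when $T=\Theta(N^\theta)$, for any fixed $\theta\in(0,1]$ (Theorem 4). Under SETH, the worst-case exponent of the problem is therefore exactly $3/2$.

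We also give an $O(N^{5/3}\log^2N)$ algorithm for trees whose scenarios have different lengths (Theorem 3), and we prove the conjecture of [9] on separation (Theorem 5).

Our starting point is the recursion of [11]. The algorithms use heavy paths [15], tree partitioning in the style of [7], and the convex hull and Monge matrix techniques of the deterministic algorithms [2,16]. The lower bound starts from Williams' reduction of satisfiability to orthogonal vectors [18].

## 2. The Stochastic Lot-Sizing Problem

We use the notation of [9]. The scenario tree has node set $\mathcal V$ and root $0$, and $N=|\mathcal V|$. Node $i$ has parent $a(i)$ and children $\mathcal C(i)$. Its subtree has node set $\mathcal V(i)$, and $\mathcal P(i)$ is the path from the root to $i$. Unless stated otherwise, every leaf lies in stage $T$.

Node $i$ has probability $p_i$, demand $d_i\ge0$, and production, set-up and holding costs $\alpha_i,\beta_i,h_i$. For $j\in\mathcal V(i)$, let $d_{ij}$ be the total demand on the path from $i$ to $j$, and let $M_i=\max_{j\in\mathcal V(i)}d_{ij}$. With the inventory variables eliminated, the problem is

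$$
\begin{aligned}
\text{(SLS)}:\ \min\ &\sum_{i\in\mathcal V}(\bar\alpha_ix_i+\bar\beta_iy_i)\\
\text{s.t. }&\sum_{j\in\mathcal P(i)}x_j\ge d_{0i},\quad 0\le x_i\le M_iy_i,\quad y_i\in\{0,1\}\qquad i\in\mathcal V,
\end{aligned}
$$

where $\bar\alpha_i=p_i\alpha_i+\sum_{j\in\mathcal V(i)}p_jh_j$ and $\bar\beta_i=p_i\beta_i$.

We may assume that $\bar\alpha,\bar\beta\ge0$. Indeed, if $\bar\alpha_i<0$, then $x_i=M_iy_i$ at an optimum, and we can replace $(\bar\alpha_i,\bar\beta_i)$ by $(0,\bar\beta_i+\bar\alpha_iM_i)$. If then $\bar\beta_i<0$, we can fix $y_i=1$ and replace $\bar\beta_i$ by $0$.

With non-negative costs, truncating $x_i$ at $M_i$ preserves the demand constraints and does not increase the cost. The same holds for truncating cumulative production at $D=\max_id_{0i}$. We call $X_i=\sum_{j\in\mathcal P(i)}x_j$ the *level* of node $i$ and put $X_{a(0)}=0$. Then (SLS) is a special case of

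$$
\text{(P)}:\ \min\Big\{\sum_{i\in\mathcal V}c_i(X_i)+\sum_{i:\,X_i>X_{a(i)}}\bar\beta_i\ :\ X_{a(i)}\le X_i\le D\ \text{ for all }i\in\mathcal V\Big\}.
$$

Here $c_i(t)=\big(\bar\alpha_i-\sum_{j\in\mathcal C(i)}\bar\alpha_j\big)t$ for $t\ge d_{0i}$, and $c_i(t)=+\infty$ otherwise.

**Definition 1.** *Let $B\subset[0,D]$ be a finite set containing $0$ and $D$. A* gap *of $B$ is an open interval between consecutive points of $B$. A function $f:[0,D]\to\mathbb R\cup\{+\infty\}$ is* $B$-concave *if, on each gap $(z,z')$, either $f\equiv+\infty$, or $f$ is finite, concave and piecewise affine with*

$$f(z)\le f(z+),\qquad f(z')\le f(z'-).\tag{1}$$

*A* kink *is a change of slope inside a gap. A $B$-concave function without kinks is* $B$-affine.

We store such a function as a sorted list of its affine pieces and its values on $B$. The length of this list is its *size*. Sums and minima of $B$-concave functions are $B$-concave, and the sum or minimum of two of them can be computed in time linear in their sizes. A $B$-concave function remains so when $B$ is enlarged.

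Our algorithms solve (P) under the following assumption.

(C) For each $i$, we have $\bar\beta_i\ge0$, and $c_i$ is $B_i$-affine for a given set $B_i$ of size $O(1)$.

This covers (SLS). It also covers the variants with non-negative costs that allow linear backlogging or impose inventory bounds. Backlogging makes $c_i$ affine below $d_{0i}$, and an inventory bound makes $c_i$ infinite above some level.

Running times count arithmetic operations and comparisons. Every affine piece that we use is a sum of $O(N)$ cost terms, so on integer data all intermediate numbers have bit length $O(\log N+\text{the largest input bit length})$.

## 3. Algorithms for the Stochastic Lot-Sizing Problem

In this section, we first bound the size of the value functions. We then compute them explicitly when the horizon is short. Finally, we show how to cross a long path of the tree without computing the value functions of its inner nodes.

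### 3.1. The value functions

Let $G_i(t)$ be the optimal cost of the subtree $\mathcal V(i)$ given $X_{a(i)}=t$. Let $F_i(t)$ be its optimal cost given $X_i=t$, excluding the set-up at $i$. Then

$$F_i=c_i+\sum_{j\in\mathcal C(i)}G_j,\qquad G_i(t)=\min\Big\{F_i(t),\ \bar\beta_i+\inf_{t'\ge t}F_i(t')\Big\},$$

and the optimal value of (P) is $G_0(0)$. Put $\Lambda_i=\bigcup_{j\in\mathcal V(i)}B_j$ and $\Lambda=\Lambda_0$. Formula (2) below is the production path property of [11].

**Lemma 1.** *The functions $F_i$ and $G_i$ are $\Lambda_i$-concave, and*

$$G_i=\min\{F_i,\kappa_i\},\qquad\text{where }\ \kappa_i(t)=\bar\beta_i+\min\{F_i(z):z\in\Lambda_i,\ z\ge t\}.\tag{2}$$

*If the subtree of $i$ has $n$ nodes and at most $k$ stages, then $G_i$ has size $O(nk)$.*

*Proof.* We use induction from the leaves. As a sum of $\Lambda_i$-concave functions, $F_i$ is $\Lambda_i$-concave. By concavity and (1), its infimum on $[t,D]$ is attained at $t$ or at a point of $\Lambda_i$. Since $\bar\beta_i\ge0$, this gives (2).

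The function $\kappa_i$ is non-decreasing, and it is constant on $(z,z']$ for every gap $(z,z')$ of $\Lambda_i$. It is therefore $\Lambda_i$-affine, and $G_i$ is $\Lambda_i$-concave.

Every kink of $F_i$ is a kink of some $G_j$ with $j\in\mathcal C(i)$. Taking the minimum of a concave function and a constant creates at most two kinks. Hence $G_i$ has at most $2\sum_{j\in\mathcal V(i)}|\Lambda_j|$ kinks. This is $O(nk)$, because $|\Lambda_j|=O(|\mathcal V(j)|)$ and each node belongs to at most $k$ of these sets $\mathcal V(j)$. □

In particular, if the entering level of a subtree is in $\Lambda$, then some optimal plan for that subtree uses only levels in $\Lambda$.

*Example:* Let node $1$ be the only child of the root. Give both nodes zero demand, with $(\bar\alpha_0,\bar\beta_0)=(2,0)$ and $(\bar\alpha_1,\bar\beta_1)=(1,1)$. Let node $1$ have $m$ leaf children with demands $10,20,\dots,10m$, each with $(\bar\alpha,\bar\beta)=(0,5)$. For $t=10q-u$ with $q\in\{1,\dots,m\}$ and $0<u\le10$,

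$$G_0(t)=2t+5(m-q)+\min\{2u,\ 1+u,\ 5\}.$$

Thus the cost curve of the path is copied into every gap created by the leaves. This effect is the source of the product $nk$ in Lemma 1, and Section 4 turns it into a lower bound.

We use the following notation for a downward path in the tree. Number its nodes $1,\dots,b$ from the top. All off-path children of nodes $1,\dots,b-1$, and possibly some children of node $b$, are called *side children*. Let $H_r$ be $c_r$ plus the functions $G_j$ of the side children $j$ of $r$. Let $G_{b+1}$ be the sum of $G_j$ over the remaining children of $b$. Then

$$F_r=H_r+G_{r+1}\qquad r=1,\dots,b.\tag{3}$$

### 3.2. Short horizons

**Theorem 1.** *Under (C), on any tree with $N$ nodes and at most $T$ stages, the function $G_0$ and an optimal solution of (P) can be computed in $O(NT\log^2N)$ time.*

*Proof.* Join each non-leaf node to a child with a largest subtree. This partitions the tree into *heavy paths*, each ending at a leaf. We process these paths from the bottom up, and compute $G$ explicitly only at the top node of each.

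Consider a heavy path $1,\dots,b$ whose top node has a subtree with $n$ nodes. Here $b\le T$ and $G_{b+1}=0$. Put $B=\Lambda_1$, so that $|B|=O(n)$.

The subtrees of the side children are disjoint. By Lemma 1, their functions have total size $O(nT)$. Balanced pairwise addition therefore gives all the $H_r$ in $O(nT\log N)$ time. Next, we evaluate (2) and (3) on the set $B$ alone, for $r=b,\dots,1$. Using suffix minima, this takes $O(nT)$ time, and it determines all the step functions $\kappa_r$.

For an interval $I=\{r_0,\dots,r_1\}$ of indices, define

$$S_I=\sum_{r\in I}H_r,\qquad E_I=\min_{r\in I}\big(H_{r_0}+\dots+H_{r-1}+\kappa_r\big).$$

By (2) and (3), $G_1=\min\{S_I,E_I\}$ for $I=\{1,\dots,b\}$. If the interval $I'$ immediately follows $I$, then

$$S_{I\cup I'}=S_I+S_{I'},\qquad E_{I\cup I'}=\min\{E_I,\ S_I+E_{I'}\}.\tag{4}$$

We also have the nested form

$$E_I=\min\big\{\kappa_{r_0},\ H_{r_0}+\min\{\kappa_{r_0+1},\ \dots\}\big\},$$

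in which each minimum creates at most two kinks per gap of $B$. Hence $S_I$ and $E_I$ have size $O\big(|I|\,n+\sum_{r\in I}\mathrm{size}(H_r)\big)$.

We apply (4) along a balanced binary subdivision of $\{1,\dots,b\}$. Each layer of the subdivision costs $O(nT)$, so the whole path costs $O(nT\log N)$.

The subtree size at least halves whenever we step down off a heavy path. Each node is therefore counted in $n$ for at most $1+\log_2N$ heavy paths, and the total time is $O(NT\log^2N)$.

To recover a solution, we process the heavy paths from the top down. Given the entering level $t$ of a path, we evaluate every $H_r(t)$ and $\kappa_r(t)$ by binary search. This identifies the first set-up, if there is one, and its target level. From then on the level lies in $B$, and we follow the stored minimizers. □

### 3.3. Long horizons

We now represent a function by its *table* of values on the sorted set $\Lambda$. Consider a path $1,\dots,b$ and a set $B$ with $\{0,D\}\subseteq B\subseteq\Lambda$ that has the following property.

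(H) On every gap of $B$ that contains a point of $\Lambda$, each $H_r$ is either identically $+\infty$, or is affine and satisfies (1).

No assumption is made about $G_{b+1}$. For $t\in\Lambda$, the value $G_r(t)$ is the least cost of a sequence $t=t_{r-1}\le t_r\le\dots\le t_b$ in $\Lambda$, where the cost is

$$\sum_{k=r}^bH_k(t_k)+\sum_{k\ge r:\ t_k>t_{k-1}}\bar\beta_k+G_{b+1}(t_b).$$

We need two lemmas.

**Lemma 2.** *Suppose that (H) holds and $G_r(t)$ is finite. Then some optimal sequence takes all its values in $B\cup\{t,t_b\}$.*

*Proof.* Choose an optimal sequence with the fewest distinct values outside $B\cup\{t,t_b\}$. Suppose that $w$ is such a value, and let $(z,z')$ be the gap containing it. Let $w^-$ be the larger of $z$ and the preceding value of the sequence. Let $w^+$ be the smaller of $z'$ and the following value. Both belong to $\Lambda$, and $w^-<w<w^+$.

By (H), the function $\sum_{k:\,t_k=w}H_k$ is affine on the gap and satisfies (1). Its value at one of $w^-,w^+$ is therefore at most its value at $w$. Move all terms equal to $w$ to that point. This creates no new set-up and removes one value outside $B\cup\{t,t_b\}$, a contradiction. □

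**Lemma 3.** *Suppose that (H) holds and $b=O(N)$. Given the table of $G_{b+1}$, the values of the $H_r$ on $B$, and their affine pieces in (H), the table of $G_1$ can be computed in $O\big((N+b|B|)\log^2N\big)$ time.*

*Proof.* Write $P_r=\sum_{k<r}H_k$ and $S_r=\sum_{k\ge r}H_k$. Their slopes and intercepts on all the gaps in (H) can be found in $O(b|B|)$ time.

*Levels in $B$.* For $z\in B$, let $J_r(z)=\min\{F_r(t'):t'\in\Lambda,\ t'\ge z\}$. Apply Lemma 2 with $t=z$ and with $\bar\beta_r$ replaced by $0$. In the resulting sequence, either $t_r\in B$ or $t_r=\dots=t_b$. Hence

$$J_r(z)=\min\Big\{\min_{z'\in B,\ z'\ge z}F_r(z'),\ \ \min_{t'\in\Lambda\setminus B,\ t'>z}\big(S_r(t')+G_{b+1}(t')\big)\Big\}.\tag{5}$$

For each gap, we build the lower convex hull of the finite points $(t',G_{b+1}(t'))$ with $t'$ in that gap. This takes $O(N)$ time in total. Where $S_r$ is finite it is affine, so the minimum of $S_r+G_{b+1}$ over a gap is found by one binary search on the hull.

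Now use (3), (5) and $G_r(z)=\min\{F_r(z),\bar\beta_r+J_r(z)\}$ for $r=b,\dots,1$. This gives all $F_r$, $J_r$ and $G_r$ on $B$ in $O(b|B|\log N)$ time.

*Levels inside a gap.* Let $t\in\Lambda$ lie in the gap $(z,z')$. The sequence of Lemma 2 either has no set-up, or its first set-up reaches a level of at least $z'$, or its first set-up reaches a level $t'<z'$. In the last case $t'=t_b$, so there is no further set-up. Thus $G_1(t)$ is the least of

$$S_1(t)+G_{b+1}(t),\tag{6}$$

$$\min_r\big\{P_r(t)+\bar\beta_r+J_r(z')\big\},\tag{7}$$

$$\min_{t'\in\Lambda\cap(t,z')}\ \min_r\big\{P_r(t)+\bar\beta_r+S_r(t')+G_{b+1}(t')\big\}.\tag{8}$$

Expression (6) takes constant time. Expression (7) is a lower envelope of at most $b$ lines. We build it in $O(b\log N)$ time per gap and evaluate it in $O(\log N)$ time per level.

If some $H_r$ is infinite on the gap, then (8) is infinite. Otherwise, let $\sigma_r$ be the slope of $S_r$ on the gap. Then $P_r(t)+S_r(t')=S_1(t)+\sigma_r(t'-t)$, so (8) equals

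$$S_1(t)+\min_{t'\in\Lambda\cap(t,z')}\big\{\varphi(t'-t)+G_{b+1}(t')\big\},\qquad\text{where }\ \varphi(u)=\min_r\{\bar\beta_r+\sigma_ru\}.$$

We build the concave envelope $\varphi$ in $O(b\log N)$ time, after which each evaluation takes $O(\log N)$ time.

Split the $n$ levels of the gap into a lower and an upper half. For $t_1<t_2$ in the lower half and $t_1'<t_2'$ in the upper half, concavity gives

$$\varphi(t_1'-t_1)+\varphi(t_2'-t_2)\ge\varphi(t_2'-t_1)+\varphi(t_1'-t_2).$$

Consider the matrix with entries $\varphi(t'-t)+G_{b+1}(t')$, whose rows $t$ are in the lower half and whose columns $t'$ are in the upper half. After its infinite columns are deleted and the column order is reversed, it is a Monge matrix. The algorithm of [1] finds all row minima of a Monge matrix with a number of entry evaluations linear in the number of rows plus columns.

Recursing on the two halves, we obtain (8) for the whole gap with $O(n\log N)$ evaluations. Summing over the gaps proves the bound. □

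We can now state the main algorithm. Put $k=\lceil\sqrt N\rceil$.

---

**Algorithm 1** Solution of (P) when every leaf lies in stage $T$

*Step 0.* If $T\le k$, apply Theorem 1 and **stop**.

*Step 1.* Apply Theorem 1 to the subtree of each node $i$ in stage $T-k+1$, and tabulate $G_i$ on $\Lambda$.

*Step 2.* Partition stages $1,\dots,T-k$ into maximal paths in which every node but the last has exactly one child. Cut these paths into as few pieces of at most $k$ nodes as possible.

*Step 3.* Process the pieces from the bottom up. For each piece, add the tables of the children of its last node to obtain $G_{b+1}$. Then apply Lemma 3 with $H_r=c_r$ and $B=B_1\cup\dots\cup B_b$.

*Step 4.* Starting from $G_0(0)$, trace the recorded minimizers down the tree.

---

**Theorem 2.** *Suppose that (C) holds and every leaf lies in stage $T$. Then Algorithm 1 solves (P), and in particular (SLS), in $O(N\min\{T,\sqrt N\}\log^2N)$ time.*

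*Proof.* By Theorem 1, we may assume that $T>k$. The subtrees in Step 1 are disjoint and each has at least $k$ nodes, so there are at most $\sqrt N$ of them. They have $k$ stages. Computing their functions takes $O(Nk\log^2N)$ time, and tabulating them takes $O(N\sqrt N)$ time.

The tree formed by stages $1,\dots,T-k$ has at most $\sqrt N$ leaves. Step 2 therefore produces at most $2\sqrt N$ maximal paths and at most $3\sqrt N$ pieces. For each piece, (C) implies (H), and $b|B|=O(k^2)=O(N)$. Step 3 thus consists of $O(\sqrt N)$ table additions and $O(\sqrt N)$ applications of Lemma 3, each taking $O(N\log^2N)$ time.

In Step 4, the minimizer in (6)–(8) gives the first set-up of a piece, if there is one, and its target level. That level is either kept to the end of the piece or lies in $B$, where the minimizers in (5) apply. The subtrees of Step 1 are traced as in Theorem 1. □

Equal scenario lengths were used only to limit the branching above stage $T-k+1$. Without this assumption, Theorem 1 still applies, and we also have the following bound.

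**Theorem 3.** *Under (C), problem (P) can be solved on an arbitrary rooted tree in $O(N^{5/3}\log^2N)$ time.*

*Proof.* First make the tree binary by inserting at most $N$ nodes with $c_i=0$. Give each of them a set-up cost larger than the sum of all original set-up costs. These nodes never produce, since it is cheaper to set up at the original children.

Put $m=\lceil N^{1/3}\rceil$, and call node $i$ *large* if $|\mathcal V(i)|>m$. The large nodes form a tree with $O(N/m)$ leaves. We treat all their other children as side children, and compute the functions of these children by Theorem 1 in $O(Nm\log^2N)$ total time.

Let the weight of a large node be one plus the sizes of its side subtrees. Each weight is at most $2m+1$. Hence the large nodes can be partitioned into $O(N/m)$ paths of weight $O(m)$, in which every node but the last has exactly one large child.

On such a path $b=O(m)$, and by Lemma 1 the functions $H_r$ have $O(m^2)$ breakpoints in total. For each breakpoint $w$, put into $B$ the largest point of $\Lambda$ not above $w$ and the smallest point of $\Lambda$ not below $w$. A gap of $B$ that meets $\Lambda$ then contains no breakpoint, so (H) holds. Since $b|B|=O(m^3)=O(N)$, Lemma 3 processes each path in $O(N\log^2N)$ time. A solution is traced as before. □

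## 4. A Lower Bound for the Stochastic Lot-Sizing Problem

In this section, we show that the exponent in Theorem 2 is conditionally optimal. SETH [13] asserts that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in $O(2^{(1-\varepsilon)\nu})$ time.

We reduce from the following problem. The input consists of vectors $u^1,\dots,u^n$, $v^1,\dots,v^m$ and $w^1,\dots,w^n$ in $\{0,1\}^{2K}$, where $n\le m$ and each $v^q$ has exactly $K$ ones. The question is whether there is an *orthogonal triple*, that is, a triple with

$$\langle u^i,v^q,w^j\rangle:=\sum_\ell u^i_\ell v^q_\ell w^j_\ell=0.$$

In our instance, the production at the root will select $q$ and $j$, and the timing of one further set-up will select $i$.

All unit production costs will be zero, and only leaves will have demand. The holding and set-up costs specified below are the weighted costs $p_ih_i$ and $p_i\beta_i$. The unweighted costs are obtained by taking all scenarios to be equally likely. Leaves have no holding cost, so a node at level $t$ pays $t$ times its holding cost. Unspecified data are zero.

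A *passive* node has a prohibitive set-up cost, which is fixed in Section 4.2. Until then, we consider only plans in which passive nodes do not produce.

### 4.1. Combs and filters

Put $W=3n(n+1)$. For $q=1,\dots,m$ and $j=1,\dots,n$, define the positive integers

$$z_q=4Wq,\qquad e_{qj}=z_q-3nj,\qquad s_{qj}=e_{qj}-(3n-j).$$

The intervals $[s_{qj},e_{qj}]$ are pairwise disjoint, and $[s_{qj},e_{qj}]\subset(z_q-W,z_q)$. Let $\operatorname{rank}(q,j)\in\{1,\dots,mn\}$ number them from left to right.

Put $u^{n+1}=0$. For each $r\in\{1,\dots,n\}$ and each coordinate $\ell$, we build a subtree called the *comb* $(r,\ell)$. Let

$$\delta_j=(u^r_\ell-u^{r+1}_\ell)\,w^j_\ell\in\{-1,0,1\}.$$

Put $\eta_0=2$ and $\eta_{n+1}=0$. For $1\le j\le n$, let $\eta_j$ be

$$4-\frac{6n+\delta_j}{3n-j}$$

rounded down to a multiple of $1/(4Kn^2)$. Then

$$2=\eta_0\ge\eta_1\ge\dots\ge\eta_n\ge\tfrac12.\tag{9}$$

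The first inequality follows from $6n-1\ge2(3n-1)$, and the last from $(6n+1)/(2n)\le7/2$. The others follow from $(6n+1)/L\le(6n-1)/(L-1)$, which holds for $1<L\le3n$.

The comb begins with a path of nodes $k=0,\dots,n$. Node $k$ has holding cost $\eta_k-\eta_{k+1}$ and set-up cost $3n\sum_{j<k}(\eta_j-\eta_k)$. The last node of the path has one leaf with no demand. For each $q$ with $v^q_\ell=1$, it also has a leaf with demand $z_q$ and set-up cost $2W$.

Let $H_r(t)$ be the total optimal cost of the $2K$ combs $(r,\ell)$ when they are entered at level $t$. Put $R=20KWmn$.

**Lemma 4.** *We have $0\le H_r\le R/n$ on $[0,z_m]$. For all $i,q,j$, there is a $\xi\in[0,1)$ such that*

$$\sum_{r=i}^n\big(H_r(e_{qj})-H_r(s_{qj})\big)=6Kn(n-i+1)+\langle u^i,v^q,w^j\rangle+\xi.\tag{10}$$

*Moreover, the $mn$ numbers $\sum_{r=1}^nH_r(s_{qj})$ can be computed in $O(Kmn)$ time.*

*Proof.* Consider the comb $(r,\ell)$ entered at level $t$. Its path pays $2t$ for carrying the entering level. Each unit produced at node $k$ adds $\eta_k$ to the holding cost. It is therefore optimal to produce at no more than one node of the path, and producing a quantity $x$ costs

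$$\varphi_{r\ell}(x)=\min_{0\le k\le n}\Big\{3n\sum_{j<k}(\eta_j-\eta_k)+\eta_kx\Big\}.$$

By (9), this is the concave function with $\varphi_{r\ell}(0)=0$, slope $\eta_k$ on $[3nk,3n(k+1)]$, and slope $\eta_n$ beyond $W$. In addition, each leaf whose demand exceeds $t+x$ pays $2W$.

Let $t\in(z_q-W,z_q)$. It suffices to consider $x=0$ and $t+x\in\{z_q,\dots,z_m\}$. Raising $t+x$ from one $z_{q'}$ to the next costs at least $\frac12\cdot4W$ and saves at most $2W$. So only $x=0$ and $x=z_q-t$ need to be compared. Since $0\le\varphi_{r\ell}(z_q-t)\le2W$, the optimal cost of the comb is

$$2t+v^q_\ell\,\varphi_{r\ell}(z_q-t)+2W\sum_{q'>q}v^{q'}_\ell.\tag{11}$$

Both $z_q-e_{qj}$ and $z_q-s_{qj}$ lie in $[3nj,3n(j+1)]$. Write $\eta_j^{r\ell}$ for the number $\eta_j$ of comb $(r,\ell)$. Since $v^q$ has exactly $K$ ones among its $2K$ coordinates, (11) gives

$$H_r(e_{qj})-H_r(s_{qj})=\sum_\ell\big(2-v^q_\ell\eta^{r\ell}_j\big)(3n-j)=\sum_{\ell:\,v^q_\ell=1}\big(4-\eta^{r\ell}_j\big)(3n-j).$$

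Each term of the last sum equals $6n+(u^r_\ell-u^{r+1}_\ell)w^j_\ell$ plus a rounding error in $[0,\,3/(4Kn))$. Summing over $r\ge i$ telescopes and gives (10).

For any $t\in[0,z_m]$, the choice $x=0$ shows that a comb costs at most $2t+2Wm\le10Wm$. This gives the bound on $H_r$.

Finally, $z_q-s_{qj}$ does not depend on $q$. We can therefore precompute all sums $\sum_r\varphi_{r\ell}(z_q-s_{qj})$ in $O(Kn^2)$ time, and all sums $\sum_{q'>q}v^{q'}_\ell$ in $O(Km)$ time. By (11), each required number then takes $O(K)$ time. □

The second gadget, a *filter*, charges prescribed amounts at prescribed levels and a large amount at all other integer levels.

**Lemma 5.** *Let $0<t_1<\dots<t_M$ be integers, and let $f(t_1),\dots,f(t_M)\in[0,\lambda]$. There is a subtree, consisting of a passive node and $M$ leaves, and a constant $C'\ge0$ with the following property. When entered at level $t_k$, the subtree has optimal cost $C'+f(t_k)$. When entered at any other non-negative integer level, it has optimal cost at least $C'+\lambda$.*

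*Proof.* Put $t_0=-1$ and $f(t_0)=0$. Give the passive node holding cost $\lambda$. Give leaf $k$ demand $t_k$ and set-up cost

$$\lambda(t_k-t_{k-1})+f(t_{k-1})-f(t_k)\ge0.$$

For an entering level $t$, let $k$ be the largest index with $t_k\le t$. Leaves $k+1,\dots,M$ must set up. The cost telescopes to $C'+f(t_k)+\lambda(t-t_k)$, where $C'=\lambda t_M-f(t_M)$. □

### 4.2. The reduction

**Proposition 1.** *In $O(Kmn)$ time one can construct a number $Z$ and an instance of (SLS) whose optimal value is less than $Z+1$ if and only if there is an orthogonal triple. The instance has at least $mn$ and at most $O(Kmn)$ nodes, all its leaves lie in stage $2n+3$, and its unit production costs are zero.*

*Proof.* Put $\Omega=2R$ and $\lambda=\Omega(mn+2)$.

*Construction.* The root has no costs. Below it lies a path of nodes $1,\dots,n$, called the *spine*. Spine node $r$ has set-up cost $\Omega+6Kn(r-1)$, and the $2K$ combs $(r,\ell)$ are attached to it.

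To the root we attach a filter for the levels $s_{qj}$, with

$$f(s_{qj})=\Omega\big(mn-\operatorname{rank}(q,j)\big)+R-\sum_{r=1}^nH_r(s_{qj}).$$

To spine node $n$ we attach a filter for the levels $e_{qj}$, with

$$f(e_{qj})=\Omega\operatorname{rank}(q,j).$$

All these values lie in $[0,\lambda]$. Let $C$ be the sum of the two filter constants, and put

$$Z=C+\Omega(mn+1)+R+6Kn^2.$$

Since $R\ge6Kn^2+1$, we have

$$C+\lambda\ge Z+1.\tag{12}$$

In each comb and filter, we insert one common path of passive nodes just above the leaves, so that all leaves lie in stage $2n+3$. Every passive node has set-up cost $Z+1$. There are $2Kn$ combs with $O(n+m)$ nodes each, and two filters with $\Theta(mn)$ nodes each. By Lemma 4, the construction takes $O(Kmn)$ time.

*Correctness.* By Lemma 1, we may restrict attention to plans with integer levels in $[0,z_m]$. We may also assume that they are optimal inside each comb and filter. All costs are non-negative. Hence, by Lemma 5 and (12), a plan of cost less than $Z+1$ does not produce at a passive node, and it has $X_0=s_{qj}$ and $X_n=e_{q'j'}$ for some indices.

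Consider any plan of this form, and let $I$ be the set of spine nodes that produce. Since $X_n\ne X_0$, the set $I$ is non-empty. Since $X_n\ge X_0$, we have $\operatorname{rank}(q',j')\ge\operatorname{rank}(q,j)$. The cost of the plan is

$$
\begin{aligned}
&C+\Omega mn+R+\Omega\big(\operatorname{rank}(q',j')-\operatorname{rank}(q,j)\big)\\
&\quad+\sum_{i\in I}\big(\Omega+6Kn(i-1)\big)+\sum_{r=1}^n\big(H_r(X_r)-H_r(s_{qj})\big).
\end{aligned}
$$

The last sum is at least $-R$. If $|I|\ge2$ or $(q',j')\ne(q,j)$, the cost is therefore at least $C+\Omega(mn+2)\ge Z+1$.

In the remaining case, $I=\{i\}$ and $(q',j')=(q,j)$. By (10), the cost is then

$$Z+\langle u^i,v^q,w^j\rangle+\xi,\qquad0\le\xi<1.$$

Such a plan exists for every $(i,q,j)$, and the result follows. □

After all costs are multiplied by $4Kn^2$, the demands and weighted costs are non-negative integers bounded by a polynomial in the number of nodes.

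**Theorem 4.** *Fix $\theta\in(0,1]$ and $\varepsilon>0$. Unless SETH is false, no algorithm solves all instances of (SLS) with $T=\Theta(N^\theta)$ in time*

$$O\big(N^{1+\min\{\theta,1/2\}-\varepsilon}\big).$$

*This holds even if every leaf lies in stage $T$, all $\alpha_i$ are zero, and all $d_i$, $p_ih_i$ and $p_i\beta_i$ are non-negative integers bounded by a polynomial in $N$.*

*Proof.* Let $\sigma=\min\{\theta,1/2\}$. We may assume that $\varepsilon<\sigma$. Take a $k$-SAT formula with $\nu$ variables and $K=O(\nu^k)$ clauses.

Following [18], split the variables into three groups, of sizes $g$, $\nu-2g$ and $g$, where $g=\lfloor\sigma\nu/(1+\sigma)\rfloor\le\nu/3$. For each assignment to a group, form the vector that marks the clauses it does not satisfy. This gives vectors $u^i$, $v^q$ and $w^j$, with $n=2^g\le m=2^{\nu-2g}$. The formula is satisfiable if and only if there is an orthogonal triple. Now append to each $v^q$ its complement, and append $K$ zeros to every other vector. Each $v^q$ then has exactly $K$ ones, and the products are unchanged.

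Proposition 1 gives an instance with $N_0$ nodes, where $mn\le N_0=O(K2^{\nu/(1+\sigma)})$. Since $n\le(mn)^\sigma$, it has $O(N_0^\theta)$ stages. Place a path of $\lceil N_0^\theta\rceil$ passive nodes above its root. The new instance has $N=\Theta(N_0)$ and $T=\Theta(N^\theta)$.

An algorithm with the stated running time would decide the formula in time $2^{(1-\varepsilon/(1+\sigma))\nu}\,\nu^{O(k)}$. The saving in the exponent does not depend on $k$, which contradicts SETH. □

Theorems 2 and 4 match for trees with scenarios of equal length. For arbitrary rooted trees, Theorems 3 and 4 place the exponent between $3/2$ (under SETH) and $5/3$. We have not closed this gap.

## 5. Separation of $(\mathcal Q,S_{\mathcal Q})$ Inequalities

We recall the inequalities of [9]. Let $\mathcal Q\subseteq\mathcal V\setminus\{0\}$ be non-empty, and write $\mathcal Q(i)=\mathcal Q\cap\mathcal V(i)$ and $\mathcal V_{\mathcal Q}=\bigcup_{j\in\mathcal Q}\mathcal P(j)$. The set $\mathcal Q$ must have three properties.

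(A1) The numbers $d_{0j}$, $j\in\mathcal Q$, are distinct.

(A2) No node of $\mathcal Q$ is an ancestor of another.

(A3) When $\mathcal Q$ is sorted by $d_{0j}$, each set $\mathcal Q(i)$ consists of consecutive elements.

For $i\in\mathcal V_{\mathcal Q}$, let $\overline D(i)=\max_{j\in\mathcal Q(i)}d_{0j}$. Let $\widetilde D(i)$ be the largest $d_{0j}\le\overline D(i)$ with $j\in\mathcal Q\setminus\mathcal Q(i)$, or $0$ if there is none. Put

$$\Delta_{\mathcal Q}(i)=\min\Big\{\overline D(i)-\widetilde D(i),\ \max_{j\in\mathcal Q(i)}d_{ij}\Big\}.$$

For $S_{\mathcal Q}\subseteq\mathcal V_{\mathcal Q}$, the $(\mathcal Q,S_{\mathcal Q})$ inequality is

$$\sum_{i\in S_{\mathcal Q}}x_i+\sum_{i\in\mathcal V_{\mathcal Q}\setminus S_{\mathcal Q}}\Delta_{\mathcal Q}(i)\,y_i\ge\overline D(0).$$

The hardness comes from (A3), through the following problem. Given sets $A_1,\dots,A_k\subseteq\{1,\dots,n\}$, an *interval assignment* assigns each point to a set containing it, so that the points assigned to any one set are consecutive.

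**Lemma 6.** *It is NP-hard to decide whether an interval assignment exists.*

*Proof.* Take a CNF formula. For each literal, create a block of consecutive points, one for each occurrence of the literal. For each clause, create one point. Arrange the blocks and the clause points on a line, with a spacer point between any two of them. There are three kinds of sets:

- each spacer has a singleton set;
- each variable has the union of its two blocks;
- each occurrence has the set consisting of its own point and the point of its clause.

Given a satisfying assignment, let each variable take the block of its true literal. Let each occurrence of a false literal take its own point. For each clause, let one true occurrence take the clause point. Together with the singletons, this is an interval assignment.

Conversely, in an interval assignment, the spacers force each variable to take points from at most one of its blocks. Make the corresponding literal true, and set unused variables arbitrarily. Each clause point is taken by an occurrence, which then cannot take its own point. That point must be taken by the variable, so the occurrence is true. □

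**Theorem 5.** *It is NP-complete to decide whether a given point of the linear relaxation of (SLS) violates a $(\mathcal Q,S_{\mathcal Q})$ inequality. This holds for $T=3$ and positive demands, with no bound on the number of children of a node.*

*Proof.* A violated pair $(\mathcal Q,S_{\mathcal Q})$ is a certificate, so the problem is in NP. For hardness, take an instance of Lemma 6. We may assume that $n\ge2$, that the sets are non-empty, and that they cover $\{1,\dots,n\}$.

The root has demand $1$, and it has one child $f$ with demand $1$ for each set $A_f$. For each $t\in A_f$, node $f$ has a leaf $(f,t)$ with demand $t$. Put $\zeta=\frac n2-\frac1{n+1}$, and consider the point

$$x_0=2+\zeta,\quad y_0=1,\qquad x_f=y_f=0,\qquad y_{(f,t)}=\frac t{n+1},\quad x_{(f,t)}=t\,y_{(f,t)}.$$

For integers $0=t_0<t_1<\dots<t_q\le n$, define

$$\Phi(t_1,\dots,t_q)=\sum_{r=1}^q(t_r-t_{r-1})\Big(1-\frac{t_r}{n+1}\Big).$$

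Equivalently, each $t\in\{1,\dots,n\}$ contributes $1-t_r/(n+1)$, where $t_r$ is the first listed integer not below $t$, and it contributes $0$ if there is none. The full list $1,\dots,n$ therefore gives $\Phi=n/2$. Omitting an integer lowers its contribution by at least $1/(n+1)$ and raises no other contribution. Hence every other list gives $\Phi\le\zeta$.

In particular, $\Phi(t)\le\zeta$ says that $x_0+x_{(f,t)}\ge2+t$. The remaining constraints are immediate, so the point belongs to the linear relaxation.

Now let $\mathcal Q$ satisfy (A1)–(A3). Since $\Delta_{\mathcal Q}(0)=\overline D(0)$ and $y_0=1$, a violated inequality has $0\in S_{\mathcal Q}$. Since $x_0\ge2$, the set $\mathcal Q$ must contain a leaf.

Let $t_1<\dots<t_q$ be the demands of the leaves in $\mathcal Q$. The leaf with demand $t_r$ has $\Delta_{\mathcal Q}=t_r-t_{r-1}\le t_r$, so the left-hand side is smallest when no leaf belongs to $S_{\mathcal Q}$. The nodes of stage 2 contribute zero. The least slack over all $S_{\mathcal Q}$ containing the root is thus

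$$2+\zeta+\sum_{r=1}^q(t_r-t_{r-1})\frac{t_r}{n+1}-(2+t_q)=\zeta-\Phi(t_1,\dots,t_q).$$

This is negative exactly when $\mathcal Q$ contains one leaf of each demand $1,\dots,n$. By (A3), such a set $\mathcal Q$ defines an interval assignment. Conversely, the leaves chosen by an interval assignment satisfy (A1)–(A3). □

Theorem 5 concerns the family defined by (A1)–(A3). It does not preclude efficient separation of a larger family of valid inequalities.

## References

1. A. Aggarwal, M. M. Klawe, S. Moran, P. Shor and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208, 1987.
2. A. Aggarwal and J. K. Park. Improved algorithms for economic lot size problems. *Operations Research*, 41:549–571, 1993.
3. S. Ahmed, A. J. King and G. Parija. A multi-stage stochastic integer programming approach for capacity expansion under uncertainty. *Journal of Global Optimization*, 26:3–24, 2003.
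4. I. Barany, T. Van Roy and L. A. Wolsey. Uncapacitated lot-sizing: The convex hull of solutions. *Mathematical Programming Study*, 22:32–43, 1984.
5. M. Di Summa and L. A. Wolsey. Lot-sizing on a tree. *Operations Research Letters*, 36:7–13, 2008.
6. A. Federgruen and M. Tzur. A simple forward algorithm to solve general dynamic lot sizing models with $n$ periods in $O(n\log n)$ or $O(n)$ time. *Management Science*, 37:909–925, 1991.
7. G. N. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. *SIAM Journal on Computing*, 14:781–798, 1985.
8. Y. Guan. Stochastic lot-sizing with backlogging: Computational complexity analysis. *Journal of Global Optimization*, 49:651–678, 2011.
9. Y. Guan, S. Ahmed and G. L. Nemhauser. A branch-and-cut algorithm for the stochastic uncapacitated lot-sizing problem. Technical report, Georgia Institute of Technology, 2004. Journal version, with A. J. Miller: *Mathematical Programming*, 105:55–84, 2006.
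10. Y. Guan and T. Liu. Stochastic lot-sizing problem with inventory-bounds and constant order-capacities. *European Journal of Operational Research*, 207:1398–1409, 2010.
11. Y. Guan and A. J. Miller. Polynomial-time algorithms for stochastic uncapacitated lot-sizing problems. *Operations Research*, 56:1172–1183, 2008.
12. K. Huang and S. Küçükyavuz. On stochastic lot-sizing problems with random lead times. *Operations Research Letters*, 36:303–308, 2008.
13. R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.
14. R. Jiang and Y. Guan. An $O(N^2)$-time algorithm for the stochastic uncapacitated lot-sizing problem with random lead times. *Operations Research Letters*, 39:74–77, 2011.
15. D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26:362–391, 1983.
16. A. Wagelmans, S. van Hoesel and A. Kolen. Economic lot sizing: An $O(n\log n)$ algorithm that runs in linear time in the Wagner-Whitin case. *Operations Research*, 40:S145–S156, 1992.
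17. H. M. Wagner and T. M. Whitin. Dynamic version of the economic lot size model. *Management Science*, 5:89–96, 1958.
18. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.
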